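# On the Coverage of Optimal Slicing Policies for Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sliced mutual information measures dependence by choosing the most informative distribution of projection directions, subject to a lower bound on the mean angle between directions. The bound is meant to spread the slices over the whole sphere. We ask how much of the sphere an optimal slicing policy can actually cover. The answer is Witsenhausen's constant $\alpha_d$, the largest measure of a subset of $\mathbb S^{d-1}$ without two orthogonal vectors, which is exponentially small in $d$. Let $X,Y\in\mathbb R^d$ with $d\ge3$, and take positive angle thresholds that uniform slicing meets strictly. We prove that an optimal policy either gives up no information in choosing the slices of $X$, or confines them to a closed set of measure at most $\alpha_d$. No regularity of the data is required. We then construct smooth distributions whose optimal policies come arbitrarily close to this bound.

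## 1 Introduction

Mutual information (MI) is hard to estimate in high dimension, and slicing replaces it by the MI between one-dimensional projections. Sliced MI averages over uniformly random directions (Goldfeld and Greenewald, 2021), while max-sliced MI keeps only the best pair (Tsur et al., 2023). Fayad and Ibrahim (2023) proposed an intermediate quantity, the optimal sliced mutual information $\mathcal{SI}^*$. It optimizes over joint distributions of the two directions, called slicing policies, with two goals: the slices should be informative, and they should be spread over the whole sphere. The second goal is encoded as a lower bound on the expected angle between two independent slices. To our knowledge, it has not been asked whether optimal policies achieve it.

**Our contribution.** We determine the largest fraction of the sphere that an optimal policy can cover. A policy that covers too much turns out to be the average of two strictly more diverse policies. One of the two is at least as informative as the original, and its surplus diversity can be traded for more information.

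There are two difficulties. First, the support of a policy may have positive measure and empty interior, so we cannot perturb it inside a ball. Second, a policy is a coupling. A perturbation that diversifies one marginal also changes the other, through a map about which we know only that it is measurable. We show that no such map can cancel the corner of $\arccos|t|$ at $t=0$.

Our results are the following:

- **A universal coverage bound (Section 3.2).** An optimal policy that pays for its diversity covers at most a fraction $\alpha_d$ of the sphere.
- **Stability (Section 3.3).** Every policy whose marginals are close enough to uniform in relative entropy can be improved by a data-independent fraction of its gap to max-sliced MI.
- **Matching distributions (Section 4).** The constant $\alpha_d$ cannot be lowered, even for smooth densities. The bound fails in dimension two.

## 2 Background

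**Notation.** Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$, with $d_x,d_y\ge3$ unless stated otherwise. We write $\gamma$ for the uniform probability measure on any sphere. A *policy* is a Borel probability measure $\sigma$ on $\Omega=\mathbb S^{d_x-1}\times\mathbb S^{d_y-1}$, and $\mu,\nu$ denote its marginals. For finite signed measures on a sphere, put

$$D(\xi,\xi')=\iint\arccos|x^\top y|\,d\xi(x)\,d\xi'(y),\qquad D(\xi)=D(\xi,\xi),\qquad U_\xi(x)=D(\delta_x,\xi).$$

We call $D(\mu)$ the *diversity* of $\mu$. The uniform measure on $\mathbb S^{d-1}$ has diversity $\bar\omega_d=D(\gamma)$, and $U_\gamma\equiv\bar\omega_d$. The uniform measure on an orthonormal basis has diversity $\omega_d^\perp=\frac\pi2(1-\frac1d)$. For $d\ge3$,

$$\pi/4<\bar\omega_d<\omega_d^\perp.\tag{1}$$

Indeed, $\bar\omega_3=1$, the sequence $\bar\omega_d$ increases, and for $d\ge4$ we have $\frac\pi2-\bar\omega_d\ge\int|x_1|\,d\gamma\ge\sqrt{2/(\pi d)}>\frac{\pi}{2d}$. (The value $\bar\omega_d=\pi/4$ computed by Fayad and Ibrahim holds only for $d=2$.)

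**Sliced information.** The *reward* of a pair of slices is $r(\theta,\varphi)=\mathcal I(\theta^\top X;\varphi^\top Y)\in[0,\infty]$. It is lower semicontinuous and even in each variable. With $R(\sigma)=\int r\,d\sigma$, the sliced, max-sliced and optimal sliced MI are

$$\mathcal{SI}=R(\gamma\otimes\gamma),\qquad\overline{\mathcal{SI}}=\sup r,\qquad\mathcal{SI}^*=\sup\{R(\sigma):D(\mu)\ge\omega_X,\ D(\nu)\ge\omega_Y\}.$$

A policy is *feasible* if it meets both constraints, and *optimal* if in addition $R(\sigma)=\mathcal{SI}^*<\infty$. The experiments of Fayad and Ibrahim use $\omega_X=\omega_Y=\pi/4$.

**Sets without orthogonal pairs.** A subset of $\mathbb S^{d-1}$ is *orthogonality-free* if no two of its points are orthogonal. Let $\alpha_d$ be the supremum of $\gamma(A)$ over measurable sets $A$ of this kind. Witsenhausen (1974) proved $\alpha_d\le1/d$, and Frankl and Wilson (1981) proved exponential decay. Two opposite open caps of radius $\pi/4$ give

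$$\alpha_d\ge\beta_d:=\gamma\{|x_1|>1/\sqrt2\}\asymp d^{-1/2}2^{-d/2}.$$

For example, $\beta_3\approx0.29$ and $\beta_{10}\approx0.015$. Kalai's double cap conjecture states that $\alpha_d=\beta_d$, and a recent preprint of Ibiapina et al. (2026) gives a proof. None of our proofs uses this equality.

## 3 Definition and Theory of Slicing Coverage

We first explain why uniform slicing can be improved. We then define coverage and state the bound and its stable form.

### 3.1 Definition of Coverage

**Motivating example.** Suppose that $\gamma\otimes\gamma$ is feasible and $\mathcal{SI}<\overline{\mathcal{SI}}$. Choose independent uniformly random orthonormal bases of $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$, and consider the policy that draws one vector from each. These policies average to $\gamma\otimes\gamma$, so one of them has reward at least $\mathcal{SI}$. By (1), it meets both constraints strictly. Moving a little mass to a nearly best pair of slices gives a feasible policy with reward above $\mathcal{SI}$.

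This argument relies on rotation invariance. We will see that a large enough support suffices.

**Definition 1** (Coverage). *The coverage of a probability measure $\mu$ on a sphere is*
$$\operatorname{cover}(\mu)=\gamma(\operatorname{supp}\mu\cup-\operatorname{supp}\mu).$$

Both signs are counted because $\theta$ and $-\theta$ give the same slice.

**Definition 2** (Greedy policy). *A policy $\sigma$ is $\Theta$-greedy if $r(\theta,\varphi)=\sup_{\theta'}r(\theta',\varphi)$ for $\sigma$-almost every $(\theta,\varphi)$.*

**Remark 1.** *A $\Theta$-greedy policy always uses a best slice of $X$ for the given slice of $Y$, so it gives up nothing to diversify the slices of $X$. Such policies must be exempt from any coverage bound. For instance, if $X$ and $Y$ are independent, every feasible policy is optimal.*

### 3.2 Coverage of Optimal Policies

**Theorem 1** (Coverage bound). *Let $(X,Y)$ have any joint law, and let $\sigma$ be an optimal policy.*

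1. *If $\mathcal{SI}^*<\overline{\mathcal{SI}}$, then $\operatorname{cover}(\mu)\le\alpha_{d_x}$ or $\operatorname{cover}(\nu)\le\alpha_{d_y}$.*
2. *Suppose that $\omega_Y<\bar\omega_{d_y}$, and that $d_x\ge4$ or $d_x=d_y=3$. If $\sigma$ is not $\Theta$-greedy, then $\operatorname{cover}(\mu)\le\alpha_{d_x}$.*

*Proof.* The proof is in Appendix A.1. □

Part 1 holds for all thresholds. Whenever $\mathcal{SI}^*$ differs from max-sliced MI, one of the two slices avoids an open set that fills all but an exponentially small part of its sphere. By (1), part 2 includes the choice $\omega_X=\omega_Y=\pi/4$.

**Remark 2.** *Let $(X,Y)$ be a nondegenerate Gaussian pair whose top canonical correlation is positive and has multiplicity $k<\max(d_x,d_y)$. The maximizers of $r$ lie in a product of two $k$-dimensional subspaces, so a policy with reward $\overline{\mathcal{SI}}$ has a marginal of zero coverage. For such data, the conclusion of part 1 holds for every optimal policy.*

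### 3.3 Stability

Supports are sensitive to small perturbations, and numerical methods return only approximate optimizers. The following statement applies to those as well.

**Corollary 1** (Spread policies are uniformly suboptimal). *For every $\eta>0$ there is $c=c(d_x,d_y,\eta)\in(0,1)$ with the following property. For any law of $(X,Y)$, any thresholds, and any feasible policy satisfying*
$$\mathrm{KL}(\mu\|\gamma)\le\log(1/\alpha_{d_x})-\eta,\qquad\mathrm{KL}(\nu\|\gamma)\le\log(1/\alpha_{d_y})-\eta,$$
*we have*
$$\mathcal{SI}^*\ge(1-c)R(\sigma)+c\,\overline{\mathcal{SI}}.\tag{2}$$

*Proof.* The proof is in Appendix A.2. □

## 4 Extremal Distributions for $\mathcal{SI}^*$

To show that $\alpha_d$ is the right constant, we design a reward and then find data that produce it.

**Lemma 1** (Realization of smooth rewards). *Let $d_x,d_y\ge2$, and let $r_0\in C^\infty(\Omega)$ be even in each variable. There is a pair $(X,Y)$ with a smooth, bounded, positive density and finite second moments whose reward is $a+br_0$ for some constants $a$ and $b>0$.*

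*Proof.* The proof is in Appendix A.3. □

**Theorem 2** (Sharpness). *Let $\epsilon>0$ and $0<\omega_Y<\omega^\perp_{d_y}$. In each case below, some pair $(X,Y)$ with the regularity of Lemma 1 has an optimal policy that is not $\Theta$-greedy and has the stated coverage.*

1. *If $d_y\ge d_x$ and $0<\omega_X<\omega^\perp_{d_x}$, then $\operatorname{cover}(\mu)>\alpha_{d_x}-\epsilon$. Here the optimal policy is unique up to the signs of the slices.*
2. *If $0<\omega_X\le\pi/4$ and $d_y$ is arbitrary, then $\operatorname{cover}(\mu)>\beta_{d_x}-\epsilon$.*

*Proof.* The proof is in Appendix A.4. □

Theorems 1 and 2, together with (1), answer our question.

**Corollary 2** (Exact coverage). *Fix $d_x=d_y=d\ge3$ and $\omega_X,\omega_Y\in(0,\bar\omega_d)$. Over all laws of $(X,Y)$ and all their optimal policies that are not $\Theta$-greedy,*
$$\sup\operatorname{cover}(\mu)=\alpha_d.$$

**Remark 3.** *Theorem 1 fails for $d_x=d_y=2$. There $\arccos|x^\top y|$ is half the geodesic distance between the doubled angles, so identity (3) below gives $D\le0$ on measures of mass zero. Take $\mu,\nu$ with smooth positive densities and diversities equal to $\omega_X,\omega_Y<\pi/4$. Any probability measure $\mu'$ with $D(\mu')\ge D(\mu)$ has $\int U_\mu\,d(\mu'-\mu)\ge0$, and likewise for $\nu$. Hence $\mu\otimes\nu$ is optimal for $r_0=-U_\mu(\theta)-U_\nu(\varphi)$, which Lemma 1 realizes. It has full coverage. It is not greedy, because $U_\mu$ has $\gamma$-mean $\pi/4$ and $\mu$-mean $\omega_X$, and so is not constant.*

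## 5 Related Work

Optimizing a slicing distribution under a diversity constraint goes back to the distributional sliced Wasserstein distance of Nguyen et al. (2021). Fayad and Ibrahim (2023) introduced the coupled version for MI, studied the existence of optimal policies, and visualized learned ones. Semenenko et al. (2025) analyze shortcomings of sliced MI and treat optimal slicing through its unconstrained case. These works do not bound the support of an optimal policy.

In potential theory, the continuous Fejes Tóth conjecture asserts that $\max D=\omega_d^\perp$ (see Lim and McCann, 2020). It is known that $D$ is not concave on probability measures when $d\ge3$ (see Bilyk et al., 2024). The principle that a kernel is conditionally definite on the support of an energy optimizer goes back to Björck (1956). The closest result to ours is due to Bilyk et al. (2021, Proposition 4.2). For minimizers of the energy with kernel $|x^\top y|^p$, where $p>0$ is not an even integer, they show that no interior point of the support is orthogonal to a point of the support. We also exploit the singularity at orthogonal pairs. Their argument concerns a single measure and requires an interior point, so it does not bound the measure of the support. Ours handles supports without interior, an arbitrary reward, and an arbitrarily coupled second marginal, and it gives the sharp constant.

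Several of our tools are known. Lemma 3 is a form of the differentiability theorem for positive definite functions on spheres (Ziegel, 2014). The passage to density points follows DeCorte and Pikhurko (2016). The Fourier perturbation in Lemma 1 is of the kind used in non-uniqueness examples for the Cramér–Wold problem (see Bélisle et al., 1997). In dimension three we use the classical reduction of a map preserving three pencils of lines to Pexider's equation.

## 6 Concluding Remarks

The angle constraint in $\mathcal{SI}^*$ prevents a policy from collapsing to one slice, but it cannot force a policy to cover the sphere. Outside the greedy case, the largest possible coverage is exactly Witsenhausen's constant. By the result of Ibiapina et al. (2026), this is the measure of two opposite caps of radius $\pi/4$.

**Limitations.** We do not know whether part 2 of Theorem 1 holds when $d_x=3<d_y$ or when $\omega_Y\ge\bar\omega_{d_y}$. Part 1 applies in both cases. The constant in Corollary 1 comes from compactness and is not explicit. Finally, coverage measures volume, and a set of small volume may still come close to every direction.

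## A Proofs & Mathematical Details

For a signed measure $\tau$ on $\Omega$, we write $\tau_1,\tau_2$ for its marginals. Let $(e_k)$ be an orthonormal basis of the odd real spherical harmonics on $\mathbb S^{d-1}$, with degrees $n_k$. We use the classical identity

$$\arcsin(x^\top y)=\frac\pi2\int\operatorname{sgn}(z^\top x)\operatorname{sgn}(z^\top y)\,d\gamma(z)=\sum_kc_{n_k}e_k(x)e_k(y),\qquad0<c_n\asymp n^{-d}.\tag{3}$$

The estimate holds because the operator with kernel $\operatorname{sgn}(z^\top x)$ multiplies harmonics of odd degree $n$ by a nonzero number of order $n^{-d/2}$ (Rubin, 1999).

### A.1 Proof of Theorem 1

For any policy $\sigma$, let $V$ be the space of continuous functions on $\Omega$ that are orthogonal in $L^2(\sigma)$ to $1$, $U_\mu(\theta)$ and $U_\nu(\varphi)$. Define quadratic forms $q_i(f)=D((f\sigma)_i)$ on $V$. If $f\in V$ and $|f|\le1$, then $(1\pm f)\sigma$ are policies with diversities $D(\mu)+q_1(f)$ and $D(\nu)+q_2(f)$.

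The main work is the following statement, which does not involve the data. We prove it in Appendices A.1.1 and A.1.2.

**Proposition 1.** *Let $\lambda\ge0$, and suppose that $d_x\ge4$, or $d_x=d_y=3$, or $\lambda=0$. If $\operatorname{cover}(\mu)>\alpha_{d_x}$, then $q_1+\lambda q_2$ takes a positive value on $V$.*

**Lemma 2.** *If every convex combination of two quadratic forms on a real vector space takes a positive value, then both are positive at some common vector.*

*Proof.* The joint range of the forms is a convex cone in $\mathbb R^2$ (Dines, 1941). This holds in any dimension, since convexity involves only two vectors at a time. If the cone missed the open positive quadrant, a separating line would give a convex combination that is nowhere positive. □

**Part 1.** Suppose that both coverages exceed their bounds. By symmetry, assume $d_x\ge d_y$. Proposition 1 applies to $q_1+\lambda q_2$ for all $\lambda\ge0$. With the roles of $X$ and $Y$ exchanged and $\lambda=0$, it also applies to $q_2$. Lemma 2 gives $f\in V$ with $|f|\le1/2$ and $\delta=\min(q_1(f),q_2(f))>0$.

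One of the policies $(1\pm f)\sigma$, call it $\sigma'$, has reward at least $R(\sigma)$. For a probability measure $\xi$ and $c\in[0,1]$,
$$D((1-c)\xi+c\delta_x)\ge(1-c)^2D(\xi)\ge D(\xi)-\pi c.$$
With $c=\delta/\pi$, the policy $(1-c)\sigma'+c\delta_z$ is therefore feasible for every $z\in\Omega$. This proves (2) for $\sigma$. Since $R(\sigma)=\mathcal{SI}^*<\infty$, we get $\mathcal{SI}^*\ge\overline{\mathcal{SI}}$, a contradiction.

**Part 2.** Suppose that $\sigma$ is not $\Theta$-greedy and $\operatorname{cover}(\mu)>\alpha_{d_x}$. For some rational $s$, the event $r(\theta,\varphi)<s<\sup_{\theta'}r(\theta',\varphi)$ has positive probability. The sets $\{\varphi:r(\theta',\varphi)>s\}$ are open, so countably many of them have the same union as all of them. Hence, for some fixed $\theta_0$, we have $r(\theta,\varphi)<r(\theta_0,\varphi)$ with positive probability. Replacing $\theta$ by $\theta_0$ on that event gives a policy $\tau$ with $\tau_2=\nu$ and $R(\tau)\ge R(\sigma)+g$ for some $g>0$.

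Let $\Delta=\bar\omega_{d_y}-\omega_Y>0$, and choose $b>0$ with $bR(\sigma)<g/4$. Apply Proposition 1 and Lemma 2 to the forms $q_1$ and $q_1+q_2/(b\Delta)$. After scaling, we obtain $f\in V$ with $q_1(f)=1$ and $q_2(f)>-b\Delta$. Choose its sign so that $\int fr\,d\sigma\ge0$. For small $t>0$,
$$\sigma^t=\sigma+tf\sigma+\tfrac{t^2}4(\tau-\sigma)+bt^2(\mu\otimes\gamma-\sigma)$$
is a policy, and
$$\begin{aligned}
D(\sigma^t_1)&=D(\mu)+t^2\big[1+\tfrac12D(\mu,\tau_1-\mu)\big]+O(t^3),\\
D(\sigma^t_2)&=D(\nu)+t^2\big[q_2(f)+2b(\bar\omega_{d_y}-D(\nu))\big]+O(t^3),\\
R(\sigma^t)&\ge R(\sigma)+t^2\big[g/4-bR(\sigma)\big]>R(\sigma).
\end{aligned}$$
The first bracket is at least $1-\pi/4>0$. If $D(\nu)=\omega_Y$, the second bracket exceeds $b\Delta$. Otherwise the second constraint is slack. So $\sigma^t$ is feasible for small $t$, contradicting optimality. ∎

#### A.1.1 Proof of Proposition 1 for $d_x\ge4$

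Write $d=d_x$. Let $\mathbb P_t$ be the rotation-invariant law on pairs $(x,y)$ of points of $\mathbb S^{d-1}$ with $x^\top y=t$, and let $\mathbb E_t$ be its expectation.

Call a kernel *factorable* if it equals $\langle u(x),v(y)\rangle$ for bounded Borel maps $u,v$ into a separable Hilbert space. Factorable kernels form a vector space that is stable under multiplication by $a(x)b(y)$ for bounded Borel $a,b$.

**Lemma 3.** *If $d\ge4$ and $M$ is factorable, then $t\mapsto\mathbb E_tM$ is continuously differentiable on $(-1,1)$.*

*Proof.* Let $u_j,v_j$ be the coordinates of $u,v$, and let $\Pi_n$ project onto the harmonics of degree $n$. Let $G_n$ be the corresponding Gegenbauer polynomial, with $G_n(1)=1$. The Funk–Hecke formula gives
$$\mathbb E_tM=\sum_na_nG_n(t),\qquad a_n=\sum_j\langle\Pi_nu_j,\Pi_nv_j\rangle.$$
By Cauchy–Schwarz, $\sum_n|a_n|\le\|u\|_{L^2}\|v\|_{L^2}<\infty$.

The kernel $G_n(x^\top y)$ is positive definite on $\mathbb S^3\subset\mathbb S^{d-1}$. By the theorem of Schoenberg (1942), $G_n(\cos s)$ is thus a convex combination of the functions $\sin(ks)/(k\sin s)$, $k\ge1$. Differentiating these gives $|G_n'(t)|\le2/(1-t^2)$ for all $n$. The differentiated series therefore converges locally uniformly. □

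Assume that $q_1+\lambda q_2\le0$ on $V$, and put $S=\operatorname{supp}\mu\cup-\operatorname{supp}\mu$. We must show $\gamma(S)\le\alpha_d$. Steps 1 and 4 are also valid for $d=3$.

**Step 1: A factorization.** For $z=(\theta,\varphi)$ and $z'=(\theta',\varphi')$, let
$$L(z,z')=\arcsin|\theta^\top\theta'|+\lambda\arcsin|\varphi^\top\varphi'|.$$
Regard $L$ as an operator on $L^2(\sigma)$. For $f\in V$, the measure $f\sigma$ has mass zero, so $\langle Lf,f\rangle=-q_1(f)-\lambda q_2(f)\ge0$.

Let $P$ project onto the orthogonal complement of $1,U_\mu,U_\nu$. It maps continuous functions into $V$, so $PLP$ is positive semidefinite. Its kernel is continuous and differs from $L$ by a finite sum of products of continuous functions. By Mercer's theorem, this kernel equals $\sum_ju_j(z)u_j(z')$ at all points of $\operatorname{supp}\sigma$, with continuous $u_j$ and bounded $\sum_ju_j^2$.

For $x\in S$, select the lexicographically smallest point of $\operatorname{supp}\sigma$ whose first component is $\pm x$. Call its second component $Tx$. This selection is Borel and even. Substituting it into $L$ shows that
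$$M(x,y)=\mathbf 1_S(x)\mathbf 1_S(y)\big[\arcsin|x^\top y|+\lambda\arcsin|(Tx)^\top Ty|\big]$$
equals $\langle u(x),u(y)\rangle$, with $u$ bounded and Borel, plus a finite sum of products of bounded Borel functions. In particular, $M$ is factorable.

**Step 2: $T$ preserves orthogonality.** Take two open caps of $\mathbb S^{d_y-1}$ on whose product $\varphi^\top\varphi'$ has a constant nonzero sign. Let $A,B\subset S$ be their preimages under $T$. On $A\times B$, the second term of $M$ is $\pm\lambda\arcsin((Tx)^\top Ty)$, which is factorable by (3). Hence $\mathbf 1_A(x)\mathbf 1_B(y)\arcsin|x^\top y|$ is factorable.

By Lemma 3, $\mathbb P_t(A\times B)$ is continuous and $\mathbb P_t(A\times B)\arcsin|t|$ is differentiable. The one-sided derivatives of the latter at $0$ are $\pm\mathbb P_0(A\times B)$, so $\mathbb P_0(A\times B)=0$. Countably many such products of caps cover $\{\varphi^\top\varphi'\ne0\}$. Thus $Tx\perp Ty$ for $\mathbb P_0$-almost every $(x,y)\in S\times S$.

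**Step 3: $\mathbb P_0(S\times S)=0$.** The function $F(t)=\mathbb E_tM$ is differentiable and nonnegative, and $F(0)=0$ by Step 2. Hence $F(t)=o(|t|)$. But $F(t)\ge|t|\,\mathbb P_t(S\times S)$, and the claim follows by continuity.

**Step 4: Density points.** Suppose that $x_0\perp y_0$ are Lebesgue density points of $S$. Let $C,C'$ be the caps of small radius $h$ around them. Under $\mathbb P_0$, the conditional probability of $y\in C'$ given $x$ is always $O(h^{d-2})$. It is at least a constant times $h^{d-2}$ when $x$ is within $h/2$ of $x_0$. Therefore $\mathbb P_0(C\times C')\gtrsim h^{2d-3}$, whereas
$$\mathbb P_0((C\setminus S)\times C')+\mathbb P_0(C\times(C'\setminus S))=o(h^{2d-3}).$$
This contradicts $\mathbb P_0(S\times S)=0$. The density points of $S$ thus form an orthogonality-free set of measure $\gamma(S)$, so $\gamma(S)\le\alpha_d$. ∎

#### A.1.2 Proof of Proposition 1 for $d_x=3$

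Lemma 3 is not available here, so we replace Steps 2 and 3 by an argument about singular values. Keep $S,T,M$ as above. We may assume that $T$ takes values in $\mathbb S^2$, since for $\lambda=0$ it can be replaced by a constant. Call two Borel sets $A,B$ *linked* if $\mathbb P_0(A\times B)>0$. We assume that $S$ is linked to itself and derive a contradiction.

Call a kernel *thin* if its singular values on $L^2(\gamma)$ satisfy $\sum_js_j^{3/4}<\infty$. This sum is subadditive in the operator. Thin kernels therefore form a vector space that is stable under multiplication by bounded $a(x)b(y)$. Expanding in products of harmonics shows that it is also stable under multiplication by smooth functions of $(x,y)$, and that it contains all smooth kernels.

**Step 1: $M$ is thin.** Expand $\arcsin((Tx)^\top Ty)$ on $S\times S$ using (3). The terms of degree at most $n$ have total rank $O(n^2)$. The remainder is positive semidefinite with trace $O(1/n)$. Hence $s_j=O(j^{-3/2})$, and this kernel is thin. The same holds for $\arcsin(x^\top y)$.

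Partition $S$ into finitely many Borel sets $S_i$ such that $x^\top y>0$ and $(Tx)^\top Ty>0$ on each $S_i\times S_i$. The corresponding diagonal blocks of $M$ are thin. By the factorization, $M=KK^*$ up to finite rank, where $Kv=\langle u(\cdot),v\rangle$. Each $\mathbf 1_{S_i}K$ then lies in the Schatten class of exponent $3/2$. So does $K$, and $M$ is thin.

**Step 2: A corner is not thin.** Let $A,B$ be linked, and let $g$ be smooth and positive near the closure of $A\times B$. We claim that $\mathbf 1_{A\times B}\,g\,|x^\top y|$ is not thin. It suffices to treat $g=1$. Suppose that this kernel is thin, and call its operator $E$.

For an orthogonal pair, $x\times y$ is a unit vector. So for some unit vector $a$, the set $\{(x,y)\in A\times B:a^\top(x\times y)>1/2\}$ has positive $\mathbb P_0$-measure. Let $\rho_h$ be the rotation by angle $h$ about $a$, and define
$$\Delta_hf=f\circ\rho_h-f,\qquad A_h=\{x:\rho_{jh}x\in A\text{ for }j=0,1,2,3\},\qquad E_h=\mathbf 1_{A_h}\Delta_h^3E.$$
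The kernel of $E_h$ is $\mathbf 1_{A_h\times B}\,\Delta_h^3|x^\top y|$, with differences taken in $x$.

The operator with kernel $|x^\top y|$ annihilates odd harmonics. It multiplies those of even degree $n$ by $-P_n(0)/((n-1)(n+2))=O(n^{-5/2})$, where $P_n$ is the Legendre polynomial. On harmonics of degree $n$, the norm of $\Delta_h$ is at most $\min(2,nh)$. Thus $\|E_h\|_{\rm op}=O(h^{5/2})$. Since $s_j(E_h)\le8s_j(E)$,
$$\|E_h\|_{\rm HS}^2\le\|E_h\|_{\rm op}^{5/4}\sum_js_j(E_h)^{3/4}=O(h^{25/8}).\tag{4}$$

For a lower bound, put $t_j=(\rho_{jh}x)^\top y$. Suppose that $a^\top(x\times y)>1/2$ and $-h/4\le t_0\le-h/8$. For small $h$ we then have $t_1,t_2,t_3>0$, so
$$\Delta_h^3|x^\top y|=t_3-3t_2+3t_1+t_0=2t_0+O(h^3).$$
By $L^1$-continuity of translations on $SO(3)$, the probability $\mathbb P_t\{x\in A_h,\ y\in B,\ a^\top(x\times y)>1/2\}$ stays bounded away from zero as $t,h\to0$. Under $\gamma\otimes\gamma$, the variable $t_0$ is uniform on $[-1,1]$. The pairs just described therefore have measure $\gtrsim h$ in $A_h\times B$. This gives $\|E_h\|_{\rm HS}^2\gtrsim h^3$, contradicting (4).

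Intersecting $A$ and $B$ with small caps, we see in particular that $\mathbf 1_{A\times B}\arcsin|x^\top y|$ is not thin when $A,B$ are linked.

**Step 3: Two reductions.** For the sets $A,B$ in Step 2 of Appendix A.1.1, the second term of $M$ is thin on $A\times B$. So the first term is thin there too, and $A,B$ are not linked. As before, $Tx\perp Ty$ for $\mathbb P_0$-almost every pair in $S\times S$.

Next, suppose that a level set $B=\{T=\pm\varphi_0\}$ is linked to $S$. Then it is linked to $A=\{x\in S:Tx\perp\varphi_0\}$. On $A\times B$ we have $M=\arcsin|x^\top y|$, contradicting Steps 1 and 2. We may therefore delete from $S$ the countably many such level sets of positive measure without changing $\mathbb P_0(S\times S)$. Now $T$, viewed as a map into $\mathbb{RP}^2$, has null level sets.

**Step 4: $T$ is piecewise analytic.** Let $S'$ consist of those $x\in S$ for which $S\cap x^\perp$ has positive length. Then $\mathbb P_0(S'\times S')=\mathbb P_0(S\times S)$. We claim that every set $Z\subset S'$ of positive measure has a subset of positive measure on which $T$ agrees, up to sign, with a real-analytic map.

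Draw $x$ uniformly. For $i=1,2,3$, independently draw $y_i$ uniformly on $x^\perp$ and then $p_i$ uniformly on $y_i^\perp$. With positive probability, $x\in Z$ and the other six points lie in $S$. The laws of $(x,p_1,p_2,p_3)$ and of each $(y_i,y_j)$, $i\ne j$, are absolutely continuous. Almost surely on this event:

- $Ty_i$ is orthogonal to both $Tx$ and $Tp_i$;
- $Tx,Tp_1,Tp_2,Tp_3$ are distinct in $\mathbb{RP}^2$;
- $Ty_1,Ty_2,Ty_3$ are distinct in $\mathbb{RP}^2$.

The pair $(x,p_i)$ determines $y_i$ up to sign. By Fubini's theorem, we can fix $p_1,p_2,p_3$ so that all of this holds for $x$ in a set $Z'\subset Z$ of positive measure. For these $x$, the projective line through $Tp_i$ and $Tx$ is $(Ty_i)^\perp$, a Borel function of the line through $p_i$ and $x$. These three lines are distinct, so $Tx$ lies on no line joining two of the $Tp_i$.

Given three distinct points of $\mathbb{RP}^2$, remove the lines joining them. Each remaining component has an analytic chart $(a,b)$ onto $\mathbb R^2$ in which the lines through the three points are the level sets of $a$, $b$ and $a+b$. For collinear points, send their line to infinity. Otherwise, make them the coordinate points and take $a=\log|z_2/z_3|$ and $b=\log|z_3/z_1|$. Use such charts in the source and the target, shrinking $Z'$. On $Z'$ we obtain
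$$T(a,b)=(g_1(a),g_2(b)),$$
where $g_1,g_2$ are Borel and $g_1(a)+g_2(b)$ depends only on $a+b$.

After zooming in at a density point, $Z'$ fills at least $99\%$ of $[0,1]^2$. Let $|h|\le0.01$. For at least $96\%$ of the points $(a,b)$ of the square, both $(a+h,b)$ and $(a,b+h)$ lie in $Z'$, and then
$$g_1(a+h)-g_1(a)=g_2(b+h)-g_2(b).$$
The two sides are independent random variables, so each equals a common constant $c(h)$ with probability at least $0.96$. A union bound gives $c(h+h')=c(h)+c(h')$ whenever all three are defined. Continuity of translation in measure gives $c(h)\to0$ as $h\to0$. Hence $c(h)=\kappa h$ for a constant $\kappa$.

Integrating over $h$, we find that at least $96\%$ of the points $a$ lie in level sets of $g_1(a)-\kappa a$ of positive measure. The same holds for $g_2(b)-\kappa b$. There are countably many such level sets, so some product of two of them meets $Z'$ in positive measure. There $T$ is affine in the charts, which proves the claim.

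**Step 5: Conclusion.** By exhaustion, countably many such pieces cover almost all of $S'$. Two of them, $A$ and $B$, are linked. On $A\times B$ we have $|(Tx)^\top Ty|=|\psi(x,y)|$ with $\psi$ analytic.

Write $t=x^\top y$. Near almost every point of $\{t=0\}$ in the domain of $\psi$, either $\psi\equiv0$ or $\psi=t^k\psi_0$ with $\psi_0$ analytic and nonvanishing. Shrink $A,B$ to linked sets whose product lies in one small neighborhood of this kind. Step 3 forces $k\ge1$ in the second case.

If $\psi\equiv0$ or $k$ is even, then $\arcsin|\psi|$ is smooth. If $k$ is odd, it is $|t|$ times a smooth nonnegative function. In all cases $M=g|t|+g'$ on $A\times B$, with $g,g'$ smooth and $g>0$. This contradicts Steps 1 and 2. Hence $\mathbb P_0(S\times S)=0$, and Step 4 of Appendix A.1.1, applied to the original $S$, finishes the proof. ∎

### A.2 Proof of Corollary 1

The policies satisfying the two entropy bounds form a weakly compact set $\mathcal K$, by lower semicontinuity of KL. Since $\mathrm{KL}(\mu\|\gamma)\ge-\log\operatorname{cover}(\mu)$, both coverages of every $\sigma\in\mathcal K$ exceed their bounds.

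As in part 1 of Appendix A.1, there is a continuous $f$ with $|f|\le1/2$ and $\int f\,d\sigma=0$ such that both policies $(1\pm f)\sigma$ have strictly larger diversities than $\sigma$. The policies
$$\tau^\pm=\Big(1\pm\Big(f-\int f\,d\tau\Big)\Big)\tau$$
average to $\tau$ and depend continuously on $\tau$. Since $D$ is weakly continuous, their diversity gains stay bounded away from zero for $\tau$ near $\sigma$. A finite cover of $\mathcal K$ gives a common lower bound $\delta=\delta(d_x,d_y,\eta)>0$. The mixing argument in Appendix A.1 then yields (2) with $c=\delta/\pi$. ∎

### A.3 Proof of Lemma 1

Let $p_d\propto(1+|x|^2)^{-(d+3)/2}$ be a probability density on $\mathbb R^d$. It has finite second moments, and its projection on any unit vector has density $p_1$. Fix a nonzero real $\chi\in C_c^\infty(0,\infty)$. Let $h$ be the real Schwartz function with $\hat h(s)=\chi(|s|)$, so that $\int h=0$.

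For real $u\in C^\infty(\Omega)$, even in each variable, define a real Schwartz function $\psi_u$ of integral zero by
$$\hat\psi_u(\xi,\zeta)=u\big(\xi/|\xi|,\zeta/|\zeta|\big)\,\chi(|\xi|)\,\chi(|\zeta|).$$
The map $u\mapsto\psi_u$ is continuous from $C^\infty(\Omega)$ to the Schwartz space. For $u$ near zero we therefore have $|\psi_u|\le\frac12p_{d_x}\otimes p_{d_y}$. Then $p_{d_x}\otimes p_{d_y}+\psi_u$ is a density with the required regularity.

Restricting its Fourier transform to the points $(s\theta,t\varphi)$ shows that $(\theta^\top X,\varphi^\top Y)$ has density $p_1\otimes p_1+u(\theta,\varphi)\,h\otimes h$, with both marginals equal to $p_1$. Hence $r=J\circ u$, where
$$J(v)=\iint(p_1\otimes p_1+v\,h\otimes h)\log\Big(1+v\,\frac{h\otimes h}{p_1\otimes p_1}\Big).$$
Since $h/p_1$ is bounded, $J$ is analytic near $0$, and $J(v)=\frac12(\int h^2/p_1)^2v^2+O(v^3)$. Thus $J=j^2$ for an analytic local diffeomorphism $j$ with $j(0)=0$.

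Choose $a_0$ with $a_0+r_0>0$, and set $u=j^{-1}(\epsilon\sqrt{a_0+r_0})$. This tends to zero in $C^\infty(\Omega)$ as $\epsilon\to0$, and it gives $r=\epsilon^2(a_0+r_0)$. ∎

### A.4 Proof of Theorem 2

By Lemma 1, it suffices to construct a suitable smooth reward $r_0$ that is even in each variable. For a signed measure $\xi$ on $\mathbb S^{d-1}$, put $\hat\xi_k=\int e_k\,d\xi$ and
$$\|\xi\|^2=\iint\arcsin(x^\top y)\,d\xi\,d\xi=\sum_kc_{n_k}\hat\xi_k^{\,2}.$$
Three facts follow from (3):

- **(a)** If $\xi$ is supported in an open hemisphere and $\|\xi\|=0$, then $\xi=0$.
- **(b)** For smooth odd $g$, Cauchy–Schwarz gives $|\int g\,d\xi|\le C_d\|g\|_{C^{2d}}\|\xi\|$.
- **(c)** If $\xi$ has mass zero and all inner products on its support are nonnegative, then $D(\xi)=-\|\xi\|^2$.

We call a measure smooth if it has a smooth density. For such $\xi$, the spherical convolution $U_\xi$ is smooth and even. We prove part 1 first.

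**Step 1: The first marginal.** Choose unit vectors $x_1,\dots,x_{d_x}$ with positive coordinates, so close to the standard basis that their uniform measure has diversity above $\omega_X$. Take a compact orthogonality-free set of measure above $\alpha_{d_x}-\epsilon$. Delete open neighborhoods of the hyperplanes $x_i^\perp$, thin enough to keep this inequality. Change signs so that the remaining points lie in $\mathbb H=\{x:x^\top x_1>0\}$, and add the points $x_i$.

The result is a compact orthogonality-free set $A_0\subset\mathbb H$ with $\gamma(A_0\cup-A_0)>\alpha_{d_x}-\epsilon$. Let $A\subset\mathbb H$ be a compact neighborhood of $A_0$ that is still orthogonality-free. Let $C$ be a small closed cap in the interior of $A$.

Choose smooth probability measures $\mu^0,\mu^1$ supported in the interior of $A$, with densities positive on $A_0\cup C$, such that $D(\mu^0)<\omega_X<D(\mu^1)$. To do so, put most of the mass of $\mu^0$ near $x_1$, and most of the mass of $\mu^1$ equally near the $x_i$.

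The map $\xi\mapsto\nabla U_\xi|_C$ is injective on smooth measures of mass zero supported in $C$. Indeed, if $U_\xi$ is constant on $C$, then $D(\xi)=0$, so $\xi=0$ by (c) and (a). The range is thus infinite-dimensional. After small perturbations of this kind, $\nabla U_{\mu^0}$ and $\nabla U_{\mu^1}$ are linearly independent elements of the space of vector fields on $C$.

Some convex combination $\mu$ of $\mu^0$ and $\mu^1$ has $D(\mu)=\omega_X$. It has coverage above $\alpha_{d_x}-\epsilon$, and $\nabla U_\mu\ne0$ on a set of positive $\mu$-measure.

**Step 2: The coupling.** Let $W_1,\dots,W_{d_y}$ be small disjoint open caps in the positive orthant of $\mathbb S^{d_y-1}$, near the standard basis vectors, and let $W$ be their union. Since $d_y\ge d_x$, we can identify each $W_i$ with $\mathbb H\times\mathbb R^{d_y-d_x}$ by a diffeomorphism. Let $H:W\to\mathbb H$ be the projection onto the first factor. Let $\nu^i$ on $W_i$ be the product of $\mu$ with a smooth compactly supported probability measure.

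If the caps are small enough and close enough to the basis, then $D(\nu^1)<\omega_Y<D(\frac1{d_y}\sum_i\nu^i)$. Some mixture $\nu$ of the $\nu^i$ therefore has $D(\nu)=\omega_Y$ and $H_\#\nu=\mu$. Let $\sigma$ be the law of $(H(\Phi),\Phi)$ with $\Phi\sim\nu$. Take a compact neighborhood $B\subset W$ of $\operatorname{supp}\nu$, and put $N=A\times B$.

**Step 3: The second marginal restores concavity.** On $A\times A$, the inner product stays away from $0$ and $-1$. So $G(x,y)=\arcsin|x^\top y|-\arcsin(x^\top y)$ is smooth near $A\times A$. Cutting off inside $\mathbb H\times\mathbb H$ and reflecting extends it to a smooth symmetric function $\sum_{k,l}G_{kl}e_k(x)e_l(y)$. The numbers $a_k=\sum_l|G_{kl}|$ decay faster than any power of $n_k$.

Let $\tau$ be a policy supported in $N$. Put $\xi=\tau_1-\mu$, $\zeta=\tau_2-\nu$ and $\mathcal E(\tau)=\int|\theta-H(\varphi)|^2d\tau$. Then
$$D(\xi)=-\|\xi\|^2-\sum_{k,l}G_{kl}\hat\xi_k\hat\xi_l\le\sum_ka_k\hat\xi_k^{\,2},$$
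and, since $H_\#\nu=\mu$,
$$\hat\xi_k=\int\big[e_k(\theta)-e_k(H(\varphi))\big]d\tau+\int e_k\circ H\,d\zeta.$$
The first integral is at most $\operatorname{Lip}(e_k)\,\mathcal E(\tau)^{1/2}$ in absolute value. For the second, multiply $e_k\circ H$ by a fixed cutoff supported in $W$ and equal to $1$ on $B$, extend it to an odd function, and apply (b).

Derivatives of $e_k$ of any fixed order grow polynomially in $n_k$. Summing against $a_k$ gives $D(\xi)\le C_0(\mathcal E(\tau)+\|\zeta\|^2)$, with $C_0$ independent of $\tau$. By (c), $D(\zeta)=-\|\zeta\|^2$. With $\lambda=C_0+1$, we obtain
$$Q(\tau):=D(\tau_1-\mu)+\lambda D(\tau_2-\nu)\le\lambda\,\mathcal E(\tau)-\|\tau_2-\nu\|^2.\tag{5}$$

**Step 4: The reward.** Let $0\le\chi\le1$ be a smooth function supported in the interior of $N$ and equal to $1$ on $\operatorname{supp}\sigma$. On $N$, set
$$w=\chi\,|\theta-H(\varphi)|^2+4(1-\chi).$$
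Extend $w$ evenly to the four disjoint sets $(\pm A)\times(\pm B)$, and set $w=4$ elsewhere. Then $w$ is smooth and nonnegative, and it vanishes on $\operatorname{supp}\sigma$. With $\Lambda=\pi(1+\lambda)$, define
$$r_0(\theta,\varphi)=-2U_\mu(\theta)-2\lambda U_\nu(\varphi)-(\Lambda+1)\,w(\theta,\varphi).$$

Let $\tau$ be any feasible policy. Changing the signs of slices, we may assume that it gives no mass to the three reflected copies of $N$. Put $m=\tau(\Omega\setminus N)$ and $\tau'=\tau|_N+m\sigma$. Then $\int w\,d\tau\ge\mathcal E(\tau')+4m$. Also,
$$D(\tau_1-\mu)-D(\tau'_1-\mu)=D(\tau_1-\tau_1',\ \tau_1+\tau_1'-2\mu)\le\tfrac\pi2\cdot2m\cdot4,$$
and the same bound holds for the second marginals. Applying (5) to $\tau'$ gives
$$Q(\tau)\le\Lambda\int w\,d\tau-\|\tau'_2-\nu\|^2.$$

Feasibility of $\tau$ implies
$$0\le D(\tau_1)-D(\mu)+\lambda\big(D(\tau_2)-D(\nu)\big)=2\int(U_\mu+\lambda U_\nu)\,d(\tau-\sigma)+Q(\tau).$$
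Combining the last two displays,
$$\int r_0\,d(\tau-\sigma)\le-\int w\,d\tau-\|\tau_2'-\nu\|^2\le0.$$
So $\sigma$ is optimal. If $\tau$ is also optimal, then $m=0$, $\theta=H(\varphi)$ almost surely, and $\tau_2=\nu$ by (a). Hence $\tau=\sigma$.

Finally, $w$ attains its minimum on $\operatorname{supp}\sigma$, so $\nabla_\theta r_0=-2\nabla U_\mu$ there. This is nonzero with positive probability, so $\sigma$ is not $\Theta$-greedy. Part 1 is proved.

**Part 2.** Let $A_0\subset A$ be concentric closed caps with distinct radii just below $\pi/4$. The boundary of a cap of radius $\pi/4$ contains three points with pairwise inner product $1/4$. Their diversity is $\frac23\arccos\frac14>\pi/4$. Using three nearby points of $A_0$ in place of the $x_i$, Step 1 gives $\mu$ with $D(\mu)=\omega_X$, coverage above $\beta_{d_x}-\epsilon$, and $\nabla U_\mu\neq0$ on a set of positive $\mu$-measure.

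Let $\nu$ be any smooth probability measure compactly supported in $W$ with $D(\nu)=\omega_Y$, and let $\sigma=\mu\otimes\nu$. Fact (c) now applies to both marginals, so (5) holds with $\lambda=1$ and with $\mathcal E$ replaced by $0$. Step 4 with $w=4(1-\chi)$ shows that $\sigma$ is optimal and not $\Theta$-greedy. ∎
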